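# Asymptotically exact marginals from one frozen stream of involutive MCMC maps

Claude

*Autonomous unpublished manuscript*

## Abstract

IRF MixFlows push a reference distribution through a frozen random sequence of invertible, measure-preserving MCMC maps and average the results. The averaging looks indispensable, since such maps do not change the total variation distance to the target. We ask whether it is still needed once the auxiliary variables are discarded. For every ergodic involutive kernel that rejects with positive probability, and every absolutely continuous reference, it is not: along one frozen stream, expectations of bounded functions converge in probability to their target values. Without rejections this can fail, even for an exact sampler. The convergence holds in total variation under a nondegeneracy condition. We verify that condition on countable spaces, for Gaussian random-walk Metropolis with any target density, and for MALA and HMC with analytic log density and step size outside a discrete set. Under a further mixing and moment condition, we deduce that the mean $\chi^2$ error of the length-$T$ IRF MixFlow is asymptotic to that of the reference divided by $T$, regardless of tuning. The backward IRF MixFlow carries an extra factor equal to the integrated autocorrelation time. For the three continuous samplers on regular targets, we also find the exact total variation and KL constants.

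## 1 Introduction

Variational flows approximate a target distribution by applying invertible maps to a simple reference. MixFlows [1] use maps that preserve the target, and obtain convergence by averaging over the number of maps applied. Xu and Campbell [2] made this practical for general targets. Extending a device of Neal [3] and of Murray and Elliott [4], they represent an involutive MCMC kernel [5, 6] as an iterated random function (IRF) system on an augmented space. The random parameters of the maps are drawn once and then frozen.

Every flow in [2] is an average, either along one stream of parameters or across several. As noted there, a single composition of the maps cannot converge, because a target-preserving bijection conserves the total variation (TV) distance to the target. That argument concerns the augmented space, however, and a user keeps only the position $x$. The conserved error might end up entirely in the variables that are thrown away. This suggests a question that appears not to have been asked: *is the position marginal of one frozen stream, with no averaging, already asymptotically exact?*

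Markov chain theory does not settle this, because it averages over the stream. Neal [3] found experimentally that chains sharing a stream need not coalesce, and Farell [7] showed that rejections disturb zero-sum noise couplings of Langevin chains. The closest theorems concern random smooth volume-preserving maps of compact manifolds. There, mixing along a fixed stream follows from exponential mixing of pairs of trajectories, which can be derived from expansion conditions [8, 9, 10]. Metropolis maps are discontinuous and need not expand at all. Moreover, those results control test functions and not the TV distance of a marginal.

In this work we show that the discontinuity at a rejection itself produces mixing. Our contributions are the following.

1. For any ergodic involutive kernel with acceptance rate below one, a single frozen stream gives asymptotically exact expectations of bounded functions of $x$, in probability (Theorem 1). No smoothness is required, and the condition on the acceptance rate cannot be dropped.
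2. Under a nondegeneracy condition, the marginal converges in TV (Theorem 2). We check the condition for random-walk Metropolis–Hastings (RWMH), and for MALA and HMC with analytic targets and generic step sizes (Proposition 1).
3. Adding a mixing and moment condition, we compute the leading error constant of the IRF MixFlow (Theorems 3 and 4). It does not depend on the kernel. This gives an asymptotic explanation of the advantage over the backward IRF MixFlow observed in [2], where a theoretical comparison was left open.

The proofs use the classical description of weak mixing by Hilbert–Schmidt kernels [11], a weak-limit argument for contractions [12], and the two-trajectory method for quenched limit theorems [8, 10, 13]. The main new ingredient is a rigidity property of the accept/reject step (Lemma 1).

## 2 Background

Let $\pi$ be a probability measure on a standard Borel space $\mathcal X$, and identify $[0,1)$ with $\mathbb T=\mathbb R/\mathbb Z$.

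### 2.1 IRFs from involutive MCMC

An involutive kernel draws $v\sim\rho(\cdot\mid x)$, proposes $g(x,v)$ for an involution $g$, and accepts with probability $\min(1,r)$, where $r$ is the Metropolis–Hastings ratio. Write $K$ for the resulting kernel on $\mathcal X$ and $\operatorname{acc}(x)$ for the acceptance probability at $x$.

The IRF of [2] acts on states $(x,v,u_v,u_a)$. It uses the conditional CDF transform $a=F_{\rho(\cdot\mid x)}(v)$, assumed to be a bijection onto $\mathbb T^d$ up to null sets. We express $g$ and $r$ in the coordinates $(x,a)$ and put $b=u_v$, $u=u_a$. The state and the augmented target become
$$
s=(x,a,b,u)\in\mathcal X\times G,\qquad G=\mathbb T^d\times\mathbb T^d\times\mathbb T,\qquad \bar\pi=\pi\otimes\mathrm{Unif}(G).
$$
Let $\tau_\kappa$ add $\kappa\in G$ to $(a,b,u)$, let $\mathsf S$ exchange $a$ and $b$, and let
$$
\mathsf M(x,a,b,u)=\begin{cases}\big(g(x,a),\,b,\,u/r(x,a)\big)&\text{if }u<r(x,a),\\ (x,a,b,u)&\text{otherwise.}\end{cases}
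$$
These maps preserve $\bar\pi$, and $\mathsf M$ and $\mathsf S$ are involutions. The IRF is
$$
f_\theta=\mathsf M\circ\mathsf S\circ\tau_\theta,\qquad \theta\sim\mathrm{Unif}(G_0),\qquad G_0=\{0\}\times\mathbb T^d\times\mathbb T .
$$
The *stream* $(\theta_t)$ is i.i.d. with law $\mathbb P$, and $F_t=f_{\theta_t}\circ\cdots\circ f_{\theta_1}$.

**Assumption 1.** The kernel $K$ is ergodic: only constants satisfy $K\xi=\xi$ in $L^2(\pi)$. It also rejects with positive probability: $\int\operatorname{acc}\,d\pi<1$.

Ergodicity follows from the irreducibility assumed in [2].

### 2.2 IRF MixFlows

Given a reference $q_0\ll\bar\pi$, the IRF MixFlow and the backward IRF MixFlow are
$$
\overrightarrow{q_T}=\frac1T\sum_{t=1}^T F_tq_0,\qquad \overleftarrow{q_T}=\frac1T\sum_{t=1}^T f_{\theta_1}\circ\cdots\circ f_{\theta_t}\,q_0 .
$$
Both converge to $\bar\pi$ in TV under irreducibility [2]. The ensemble IRF MixFlow averages $M$ independent copies of $F_Tq_0$. We write
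$$
h=\frac{dq_0}{d\bar\pi}-1,\qquad \chi_0^2=\chi^2(q_0\,\|\,\bar\pi)=\int h^2\,d\bar\pi .
$$

## 3 Variational flows from one frozen stream

Let $p_T$ be the $x$-marginal of $F_Tq_0$. It is a random probability measure, determined by the stream. Although $\mathrm{TV}(F_Tq_0,\bar\pi)$ is constant in $T$, we show that $p_T$ approaches $\pi$. All proofs are in Appendix A.

### 3.1 Convergence of expectations

**Theorem 1.** *Suppose Assumption 1 holds and $q_0\ll\bar\pi$. For every bounded measurable $\phi:\mathcal X\to\mathbb R$,*
$$
\mathbb E\,\big|p_T(\phi)-\pi(\phi)\big|\longrightarrow0\qquad\text{as }T\to\infty .
$$

In particular, take $n$ chains with independent, absolutely continuous initial states, all driven by the same stream. Conditioning on the stream gives $\mathbb E\prod_i\phi_i(X_T^{(i)})\to\prod_i\pi(\phi_i)$ for bounded $\phi_i$. For these maps, this justifies Neal's proposal [3] to run parallel chains from one stream.

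The next example, a variant of the random translations in [10, Example 2.1], shows the role of rejection.

**Example 1.** Let $\pi=\mathrm{Unif}(\mathbb T)$, $d=1$ and $g(x,a)=(a,x)$. Then $r=1$, and $K$ returns an exact independent sample in one step. Up to shifts, $f_\theta$ permutes $(x,a,b)$ cyclically. Hence $p_{3n}$ is a rotation of $p_0$, and its Fourier coefficients keep their moduli. The conclusion of Theorem 1 therefore fails whenever $p_0\ne\pi$.

### 3.2 Convergence in total variation

Theorem 1 allows $p_T$ to oscillate on ever finer scales. To exclude this, we require two trajectories with a common position to lose every exact relation between them.

**Definition 1.** Draw two states with a common position $x\sim\pi$ and independent uniform auxiliary coordinates. Apply the same $n$ i.i.d. inverse maps $f_\theta^{-1}$ to both. The IRF is *spreading* if the singular part of the resulting joint law, with respect to $\bar\pi\otimes\bar\pi$, has mass tending to $0$ as $n\to\infty$.

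**Theorem 2.** *Suppose Assumption 1 holds, the IRF is spreading, and $q_0\ll\bar\pi$. Then $\mathbb E\,\mathrm{TV}(p_T,\pi)\to0$. If $\chi_0<\infty$, then also $\mathbb E\,\chi^2(p_T\,\|\,\pi)\to0$.*

**Proposition 1.** *The IRF is spreading in each of the following cases.*

1. *$\mathcal X$ is countable.*
2. *$\pi$ has a density on $\mathbb R^d$, and the kernel is Metropolis–Hastings with proposal $\mathcal N(\mu(x),\epsilon^2I)$, where no coordinate of $\mu(X)$, $X\sim\pi$, has an atom.*
3. *$\log\pi$ is real analytic on $\mathbb R^d$, and the kernel is HMC with standard Gaussian momentum, $L$ leapfrog steps and step size $\epsilon\notin\mathcal E$. Here $\mathcal E$ depends on $\pi$ and $L$ and has no accumulation point in $\mathbb R$. The case $L=1$ is MALA.*

Gaussian RWMH is case 2 with $\mu(x)=x$. It is irreducible, and it must sometimes reject because $\pi$ is integrable. Theorem 2 thus applies to it for every target density and every step size.

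## 4 Exact errors of IRF MixFlows

Theorem 2 says that the error of $F_tq_0$ eventually becomes invisible in $x$ alone. The stream refreshes the auxiliary variables every two steps, however slowly $x$ moves. As a result, the errors of distinct components of $\overrightarrow{q_T}$ become uncorrelated. To sum the correlations we use the following condition.

**Assumption 2.** We have $q_0\ll\bar\pi$, $q_0\neq\bar\pi$, and one of the following holds.

- (a) $\chi_0<\infty$, and $K$ has norm $\lambda<1$ on the mean-zero functions in $L^2(\pi)$.
- (b) $h$ is bounded, and $\beta_k=\int\mathrm{TV}(K^k(x,\cdot),\pi)\,\pi(dx)$ is summable.

The norm condition in (a) holds for geometrically ergodic $K$ [14]. Case (b) allows polynomial mixing.

### 4.1 The $\chi^2$ error

For $S\sim\bar\pi$ independent of the stream, the integrated autocorrelation time of $h$ is
$$
\mathrm{IAT}=1+2\sum_{k\ge1}\operatorname{Corr}\big(h(S),h(F_kS)\big).
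$$
When $h$ depends only on $x$, this is its usual autocorrelation time under $K$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold and the IRF is spreading. Then*
$$
T\,\mathbb E\,\chi^2(\overrightarrow{q_T}\,\|\,\bar\pi)\longrightarrow\chi_0^2,\qquad
T\,\mathbb E\,\chi^2(\overleftarrow{q_T}\,\|\,\bar\pi)\longrightarrow\mathrm{IAT}\cdot\chi_0^2 .
$$
*Moreover, the $x$-marginal of $\overrightarrow{q_T}$ has mean $\chi^2$ error $o(1/T)$.*

### 4.2 Total variation and the ELBO

For the samplers used in [2], we can identify the distribution of the error for a typical stream.

**Assumption 3.** The target has an everywhere positive density on $\mathbb R^d$. Either the kernel is Gaussian RWMH and the level sets of the density are Lebesgue-null, or the kernel is as in case 3 of Proposition 1.

**Theorem 4.** *Suppose Assumptions 1–3 hold. Put $Z_T=\sqrt T\,(d\overrightarrow{q_T}/d\bar\pi-1)$ and let $N$ be standard normal. For every continuous $\Gamma$ of at most quadratic growth,*
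$$
\int\Gamma(Z_T)\,d\bar\pi\longrightarrow\mathbb E\,\Gamma(\chi_0N)\qquad\text{in }L^1(\mathbb P).
$$
*Furthermore, in $L^1(\mathbb P)$,*
$$
\sqrt T\;\mathrm{TV}(\overrightarrow{q_T},\bar\pi)\longrightarrow\tfrac12\mathbb E|N|\,\chi_0\approx0.399\,\chi_0,\qquad
T\;\mathrm{KL}(\overrightarrow{q_T}\,\|\,\bar\pi)\longrightarrow\tfrac12\chi_0^2 .
$$

Thus, for all but a vanishing fraction of streams, the gap between the ELBO and the log normalizing constant is $(1+o(1))\chi_0^2/(2T)$.

### 4.3 Discussion

**Comparing the flows.** Expanding the square shows that an ensemble of $M$ streams has mean $\chi^2$ error at least $\chi_0^2/M$, however long the streams are. In the setting of Theorem 3, one stream of length $T$ therefore asymptotically matches $T$ independent, fully mixed streams. The backward flow needs $\mathrm{IAT}$ times as many steps for the same error. These comparisons are at equal numbers of components. A serial density evaluation costs $O(T^2)$ for $\overrightarrow{q_T}$ and $O(T)$ for $\overleftarrow{q_T}$.

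**What tuning still controls.** The limits for $\overrightarrow{q_T}$ depend only on the reference and the target, but they are not uniform in the kernel. Tuning affects how soon they take hold, and our proofs do not bound that time.

**What averaging still provides.** The density of $p_T$ is an integral over the auxiliary variables and is generally intractable. Averaging remains useful when densities, and not only samples, are required.

## 5 Conclusion

One frozen stream of an ergodic involutive sampler gives asymptotically exact expectations of bounded functions, provided that the sampler sometimes rejects. For spreading IRFs the position marginal converges in TV, and under Assumption 2 this removes the autocorrelation time from the leading error of the IRF MixFlow. We have not proved rates or almost sure convergence for $p_T$. We also do not know whether irreducibility can replace spreading in Theorem 2.

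## A Proofs

### A.1 Notation

Unmarked norms and inner products are those of complex $L^2$ spaces. A $\bar\pi$-preserving bijection $f$ acts unitarily by $f\psi=\psi\circ f^{-1}$. Write $\psi_t=F_t\psi$, so that $F_tq_0$ has density $1+h_t$ with respect to $\bar\pi$. Put $V=\mathsf M\mathsf S$.

Let $\Pi_a,\Pi_b,\Pi_u$ average over the indicated coordinate, and let $\Pi$ be their product. On functions of $x$ we have $K=\Pi\mathsf M\Pi=\Pi V\Pi$. Since $\mathsf M$ does not involve $b$,
$$
V^{-1}\tau_{(0,c,0)}V=\tau_{(c,0,0)},\qquad\text{and hence}\qquad\Pi_bV=V\Pi_a. \tag{1}
$$
The operator $R=\mathbb Ef_\theta=V\Pi_u\Pi_b$ satisfies $\mathbb E[\psi_{t+k}\mid\theta_1,\dots,\theta_t]=R^k\psi_t$. By (1), $R^2=V\Pi_uV\Pi$ and $\Pi R=K\Pi$. Therefore
$$
R^k=R^2K^{k-2}\Pi\qquad(k\ge2). \tag{2}
$$

On pairs of states, let $W=V\otimes V$. Let $D_0$ and $D$ be the orthogonal projections that average over common shifts in $G_0$ and $G$, respectively. Applying one random inverse map to both states has Markov operator $Q=WD_0$. With $\widehat Q=DWD$, the same computation gives
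$$
Q^k=Q^2\widehat Q^{\,k-2}D\qquad(k\ge2). \tag{3}
$$

### A.2 Proof of Theorem 1

Call $\psi\in L^2(\bar\pi)$ a *polynomial* if it is a finite sum of terms $c(x)\gamma(a,b,u)$, with $\gamma$ a character of $G$.

**Lemma 1.** *Under Assumption 1, if $\psi$ and $\mathsf M\psi$ are both polynomials, then $\mathsf M\psi=\psi$.*

*Proof.* The function $\zeta=\mathsf M\psi-\psi$ is a polynomial. A trigonometric polynomial on a torus is either identically zero or nonzero almost everywhere. So $\{\zeta=0\}=A\times G$ up to a null set, for some $A\subseteq\mathcal X$. Since $\mathsf M\zeta=-\zeta$, this set is $\mathsf M$-invariant, and thus $K1_A=1_A$. It contains the rejection set, on which $\mathsf M$ is the identity. Hence $\pi(A)>0$, and ergodicity gives $\pi(A)=1$. ∎

Let $\mathcal H$ be the closed subspace of those $\psi$ for which $\mathsf M$ fixes both $\tau_\kappa\psi$ and $\mathsf S\tau_\kappa\psi$ for every $\kappa\in G$. It contains the constants and is invariant under complex conjugation, $G$, $\mathsf S$ and $\mathsf M$. So $\mathcal H$ and $\mathcal H^\perp$ are invariant under every $f_\theta$.

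If $\psi\in\mathcal H$, then $\Pi\psi\in\mathcal H$ is fixed by $K$ and is therefore constant. Writing $\psi^\perp$ for the projection of $\psi$ onto $\mathcal H^\perp$, we obtain
$$
\Pi\psi_t=\Pi(\psi^\perp)_t\qquad\text{for all mean-zero }\psi\in L^2(\bar\pi). \tag{4}
$$

**Lemma 2.** *Under Assumption 1, if $\psi\in\mathcal H^\perp$ is real, then $C_t=\mathbb E[\psi_t\otimes\psi_t]$ tends weakly to $0$ in $L^2(\bar\pi\otimes\bar\pi)$.*

*Proof.* We have $C_{t+1}=WD_0C_t$. Thus $\|C_t\|$ is nonincreasing, and
$$
\|C_t-D_0C_t\|^2=\|C_t\|^2-\|C_{t+1}\|^2\longrightarrow0 .
$$
Suppose $C_{t_n}\rightharpoonup B$ with $t_n\to\infty$. It follows that $C_{t_n+j}\rightharpoonup W^jB$ and $D_0W^jB=W^jB$ for every $j\in\mathbb Z$.

Regard $B$ as a self-adjoint Hilbert–Schmidt operator. We have shown that every $V^jBV^{-j}$ commutes with $G_0$. Using (1) and the same fact for $j+1$, it also commutes with shifts of $a$, and hence with $G$.

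Let $E$ be an eigenspace of $B$ with nonzero eigenvalue. Each $V^jE$ is finite-dimensional and $G$-invariant, so it consists of polynomials. For $\varphi\in E$, the functions
$$
\varphi,\qquad \mathsf M\varphi=\mathsf SV^{-1}\varphi,\qquad \mathsf S\varphi,\qquad \mathsf M\mathsf S\varphi=V\varphi
$$
are then all polynomials. By Lemma 1, $\mathsf M$ fixes $\varphi$ and $\mathsf S\varphi$. As $E$ is $G$-invariant, $E\subseteq\mathcal H$. But every $C_t$ annihilates $\mathcal H$, and so does $B$. Hence $B$ has no nonzero eigenvalue, and $B=0$. The sequence $(C_t)$ is bounded, so the claim follows. ∎

*Proof of Theorem 1.* Pushforwards do not increase TV distance, so by approximation we may assume that $h$ is bounded. By (4) and Lemma 2 with $\psi=h^\perp$,
$$
\mathbb E\big(p_T(\phi)-\pi(\phi)\big)^2=\mathbb E\langle\phi,\psi_T\rangle^2=\langle\phi\otimes\phi,C_T\rangle\longrightarrow0 .\qquad∎
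$$

### A.3 Proof of Theorem 2

**Lemma 3.** *In the setting of Lemma 2, let $\Lambda$ be a law on pairs with both marginals $\bar\pi$. If the singular mass of $\Lambda Q^n$ tends to $0$, then $\int C_t\,d\Lambda\to0$.*

*Proof.* Fix $\delta>0$. For some $n$ we can write $\Lambda Q^n=w\cdot(\bar\pi\otimes\bar\pi)+\nu$, where $w\ge0$ is bounded and $\nu\ge0$ has mass at most $\delta$. Now
$$
\int C_t\,d\Lambda=\int C_{t-n}\,d(\Lambda Q^n),
$$
and the contribution of $w$ tends to $0$ by Lemma 2. Both marginals of $\nu$ are at most $\bar\pi$, and $\psi_t$ has the same law under $\bar\pi$ as $\psi$. The inequality $|yy'|\le(y^2+y'^2)/2$ gives, for every $c>0$,
$$
\Big|\int C_{t-n}\,d\nu\Big|\le c\,\delta+\int(\psi^2-c)_+\,d\bar\pi .
$$
Let $t\to\infty$, then $\delta\to0$, then $c\to\infty$. ∎

*Proof of Theorem 2.* For the starting law $\Lambda$ of Definition 1, $\int C_t\,d\Lambda=\mathbb E\|\Pi\psi_t\|^2$. By Lemma 3 and (4),
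$$
\mathbb E\|\Pi\psi_t\|^2\longrightarrow0\qquad\text{for all real mean-zero }\psi\in L^2(\bar\pi). \tag{5}
$$
Since $\chi^2(p_T\,\|\,\pi)=\|\Pi h_T\|^2$, both claims follow when $\chi_0<\infty$. The TV claim extends to all $q_0\ll\bar\pi$ by approximation. ∎

### A.4 Proof of Proposition 1

We abbreviate "absolutely continuous" to a.c.

**The difference chain.** For a pair of states, put $\omega=(x,x',\Delta_a,\Delta_b,\Delta_u)$, where $\Delta_a=a'-a$ and similarly for $b,u$. A law on pairs is invariant under common shifts exactly when $(a,b,u)$ is uniform given $\omega$. Such a law is a.c. exactly when the law of $\omega$ is a.c. with respect to $m=\pi\otimes\pi\otimes\mathrm{Unif}(G)$.

The random map $f_\theta^{-1}=\tau_{-\theta}\mathsf S\mathsf M$ preserves this invariance. Indeed, the new $a$ is the unused old $b$, and the new $(b,u)$ are freshly shifted. So $\omega$ evolves as a Markov chain with kernel $\widehat Q$, whose step is as follows.

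1. Draw fresh uniform inputs $(a,u)$.
2. Apply $\mathsf M$ to $(x,a,u)$ and to $(x',a+\Delta_a,u+\Delta_u)$, and record the new positions and differences.
3. Exchange $\Delta_a$ and $\Delta_b$.

This chain preserves $m$, so any a.c. part of its law stays a.c. To prove absolute continuity on an event specifying the accept/reject decisions, we may compute as if those decisions were forced. Restricting to the event only removes mass.

**Nondegeneracy conditions.** Write $g(x,a)=(y(x,a),\alpha(x,a))$. Let $x,x'\sim\pi$ and the uniform variables $a,a',a_1,a_2,a_3$ be independent. Each condition below states that the given vector has an a.c. law on the event that the ratios $r$ of the proposals involved are positive.

- (D1) $\big(x,\ y(x,a)\big)$.
- (D2) $\big(y(x,a),\ y(x,a'),\ \alpha(x,a)-\alpha(x,a')\big)$.
- (D3) $\big(y(x,a),\ \alpha(x,a)-a\big)$.
- (D4) $\big(y(x,a),\ y(x',a),\ \alpha(x,a)-\alpha(x',a)\big)$.
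- (D5) $\big(x_0,\ x_3,\ \delta_1+\delta_3,\ \delta_2\big)$, where $x_0=x$, $x_i=y(x_{i-1},a_i)$ and $\delta_i=\alpha(x_{i-1},a_i)-a_i$.

Conditions (D3)–(D5) are used only for Theorem 4.

**Lemma 4.** *In case 2 of Proposition 1, (D1) and (D2) hold. RWMH also satisfies (D3) and (D5). In case 3, the set $\mathcal E$ can be chosen so that (D1)–(D5) hold. Under Assumptions 1 and 3, the law of $r(x,a)$ given $x$ has no atoms, for almost every $x$.*

*Proof.* Let $\Phi$ be the standard normal CDF, applied coordinatewise, and put $v=\Phi^{-1}(a)$. A smooth map with almost everywhere nonzero Jacobian sends a.c. laws to a.c. laws.

In case 2,
$$
y=\mu(x)+\epsilon v,\qquad \alpha=\Phi\big((x-\mu(y))/\epsilon\big).
$$
For two proposals $y,y'$ from $x$, the triple $(x,y,y')$ has a Lebesgue density, and $r>0$ forces $\pi(y)>0$. This gives (D1). It also shows that $\mu_i(y)\ne\mu_i(y')$ almost surely when both ratios are positive. For such $y,y'$, the $i$th coordinate of $\alpha-\alpha'$ is a function of $x_i$ with exactly one critical point. This gives (D2).

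For HMC, put $\ell=\log\pi$. The functions $y,\alpha$ are analytic in $(\epsilon,x,v)$, and
$$
y=x+L\epsilon v+O(\epsilon^2),\qquad \alpha_i=1-\Phi(v_i)-L\epsilon\,\Phi'(v_i)\,\partial_i\ell(x)+O(\epsilon^2).
$$
In (D1), (D2) and (D5), replace the second position by its difference from the first, divided by $L\epsilon$. In (D4), divide the last entry, viewed in $\mathbb R^d$, by $L\epsilon$. The five maps extend analytically to $\epsilon=0$, where they equal
$$
\begin{gathered}
(x,v),\qquad \big(x,\ v'-v,\ \Phi(v')-\Phi(v)\big),\qquad \big(x,\ 1-2\Phi(v)\big),\\
\Big(x,\ x',\ \big(\Phi'(v_i)[\partial_i\ell(x')-\partial_i\ell(x)]\big)_{i\le d}\Big),\\
\big(x,\ v_1+v_2+v_3,\ 2-2\Phi(v_1)-2\Phi(v_3),\ 1-2\Phi(v_2)\big).
\end{gathered}
$$
Each has a nonzero Jacobian at some point. For the fourth map this uses that no $\partial_i\ell$ is constant, as $\pi$ is integrable. Fix such a point for each map, and let $\mathcal E$ collect the zeros in $\epsilon$ of the five Jacobians at these points. By analyticity, $\mathcal E$ has no accumulation point, and for $\epsilon\notin\mathcal E$ the Jacobians are nonzero almost everywhere.

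For RWMH, the map in (D3) is $(x+\epsilon v,1-2\Phi(v))$. The rescaled map in (D5) is exactly the last one displayed. Both conditions follow.

The claim about atoms is immediate for RWMH. For HMC, the analytic function $r(x,v)-r(x,v')$ is nonzero almost everywhere unless $r$ depends only on $x$. In that case $r(y(x,v))=1/r(x)$ for all $v$. For some $x$ the image of $y(x,\cdot)$ contains an open set, so $r$ is constant and equal to $1$. This contradicts Assumption 1. ∎

*Proof of Proposition 1.* In case 1 the starting law is already a.c. In the other cases, start the difference chain with $x=x'$ and uniform differences. The inputs $a,a',u,u'$ and the idle difference $\Delta_b$ are then independent and uniform.

Fix a pair of decisions. Given the other inputs, the new $(u,u')$ is an invertible linear image of the old pair, so the new $\Delta_u$ is conditionally a.c. There are three possibilities.

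- If both copies accept, the new law is a.c. by (D2).
- If exactly one accepts, it is a.c. by (D1) and the independence of the other copy's input.
- If both reject, it is dominated by the starting law.

By iteration, the singular mass after $n$ steps is at most $\int(1-\operatorname{acc})^n\,d\pi$. This tends to $0$, because $\operatorname{acc}>0$ almost everywhere in cases 2 and 3. ∎

### A.5 Proof of Theorem 3

Let $\varphi$ be any of $h_t$, $\Pi h_t$ and $Rh_t$. The operators $\Pi$ and $R$ contract every $L^p$ norm. By (2),
$$
|\langle\varphi,R^kh_t\rangle|\le\min\{c_k,\ \chi_0\|\Pi h_t\|\}\qquad(k\ge2), \tag{6}
$$
where $c_k=\lambda^{k-2}\chi_0^2$ under Assumption 2(a) and $c_k=2\beta_{k-2}\|h\|_\infty^2$ under 2(b). In both cases $\sum_kc_k<\infty$.

Lag one needs a separate argument. Put $\Pi_0=\Pi_u\Pi_b$. Since $h_t=V\tau_{\theta_t}h_{t-1}$,
$$
\langle h_t,Rh_t\rangle=\langle\tau_{\theta_t}h_{t-1},\Pi_0h_t\rangle=\langle\Pi_0h_{t-1},h_t\rangle .
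$$
Average over $\theta_t$ and use $\Pi_bV\Pi_0=V\Pi$, which follows from (1). This gives
$$
|\mathbb E\langle h_t,Rh_t\rangle|=|\mathbb E\langle\Pi_0h_{t-1},V\Pi h_{t-1}\rangle|\le\chi_0\,\mathbb E\|\Pi h_{t-1}\|. \tag{7}
$$
Now expand
$$
T\,\mathbb E\,\chi^2(\overrightarrow{q_T}\,\|\,\bar\pi)=\chi_0^2+2\sum_{k=1}^{T-1}\frac1T\sum_{t=1}^{T-k}\mathbb E\langle h_t,R^kh_t\rangle .
$$
For each $k$, the inner average tends to $0$ by (5)–(7). Dominated convergence in $k$ proves the first limit.

For the $x$-marginal, the diagonal terms are $\mathbb E\|\Pi h_t\|^2$ and the cross terms are $\mathbb E\langle\Pi h_t,R^kh_t\rangle$. All of them tend to $0$ by (5), and (6) again gives domination.

For the backward flow, unitarity shows that the cross term at lag $k$ is $\langle h,R^kh\rangle=\mathbb E[h(S)h(F_kS)]$, independently of $t$. These terms are absolutely summable by (6), so the limit is $\mathrm{IAT}\cdot\chi_0^2$. ∎

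### A.6 Proof of Theorem 4

Throughout this section Assumptions 1 and 3 hold. In particular $r>0$, and (5) applies by Proposition 1.

**Lemma 5.** *The space $\mathcal H$ consists of the constants. For $m$-almost every $\omega$, the singular mass of $\widehat Q^{\,n}(\omega,\cdot)$ tends to $0$.*

*Proof.* Let $\mathcal A$ be the event that the second copy accepts at step 1, and only the first copy accepts at each of steps 2, 3 and 4. For almost every starting point, the law of $\omega_4$ on $\mathcal A$ is a.c. Indeed, (D1) handles $x'$. Given $\omega_1$, (D5) handles $(x,\Delta_a,\Delta_b)$. Finally, the last input $u$ changes $\Delta_u$ by $u(1-1/r)$, and $r\ne1$ almost surely.

Next we show that $\mathcal A$ has positive probability when $\omega_0\sim m$. On the event that the second copy accepts, $\omega_1$ has density $\operatorname{acc}(x')>0$ with respect to $m$. Force the next three decisions. For some $c\in(0,1)$, with positive probability the first copy's three ratios exceed $c$ and the second copy's are below $1-c$. This event does not involve $\Delta_u$ or the inputs $u$.

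Suppose on this event that $\Delta_u=-\eta$ with $0<\eta<c$. Any input $u\in(0,\eta)$ then produces the required decisions, and replaces $\eta$ by
$$
\eta-u+u/r\in(0,2\eta/c).
$$
Starting with $\eta<c^3/4$, this can be done three times. Thus $\widehat Q^{\,4}(\omega,\cdot)$ has a nonzero a.c. part for $\omega$ in a set of positive measure.

The $G$-invariant space $\mathcal H$ is spanned by functions $\psi=\xi(x)\gamma(a,b,u)$ with $\gamma$ a character. Suppose one of these is nonzero with $\gamma\ne1$. Since $|\xi|$ is $\mathsf M$-invariant, it is a nonzero constant. Any composition of two IRF maps multiplies $\psi$ by a scalar of modulus one. So $\xi(x')\overline{\xi(x)}\,\gamma(\Delta_a,\Delta_b,\Delta_u)$ is conserved over every two steps. Its level sets are $m$-null, contradicting the previous paragraph. Hence $\mathcal H=\Pi\mathcal H$ consists of the constants.

By Lemma 2, $\langle\varphi,\psi_t\rangle\to\bar\pi(\varphi)\bar\pi(\psi)$ in probability for all real $\varphi,\psi\in L^2$. Testing on product functions shows that $Q$ is mixing. Since $DQ=\widehat QD$, the kernel $\widehat Q$ is ergodic.

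We finish with a standard zero–one argument. The singular mass $j_n(\omega)$ of $\widehat Q^{\,n}(\omega,\cdot)$ decreases to a limit $j(\omega)$. Because a.c. mass stays a.c.,
$$
j(\omega)\le\int j(\omega')\,(\widehat Q^{\,n})_{\mathrm{sing}}(\omega,d\omega')\le\widehat Q^{\,n}j(\omega).
$$
Take $n=1$ and integrate to get $j=\widehat Qj$ almost everywhere. So $j$ is almost everywhere a constant $j_*$, and $j_*<1$ by the first part of the proof. The first inequality now gives $j_*\le j_*^2$, so $j_*=0$. ∎

**Lemma 6.** *For every real mean-zero $\psi\in L^2(\bar\pi)$,*
$$
\text{(i)}\quad \frac1{T^2}\sum_{t,t'=1}^T\mathbb E\langle\psi_t,\psi_{t'}\rangle^2\to0,\qquad\qquad\text{(ii)}\quad\mathbb E\|\Pi_b\psi_t\|^2\to0 .
$$

*Proof.* (i) By approximation in $L^2$, assume that $\psi$ is bounded. Put $H_t=\psi_t\otimes\psi_t$. By (3), for $k\ge n+2$,
$$
\mathbb E\langle\psi_t,\psi_{t+k}\rangle^2=\mathbb E\langle H_t,Q^kH_t\rangle\le\|\psi\|^2\,\mathbb E\|\widehat Q^{\,n}DH_t\| .
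$$
Given $\delta>0$, Lemma 5 provides $n$ and a decomposition $\widehat Q^{\,n}=J+J'$ into nonnegative kernels, where $J$ has a bounded density and $\int J'1\,dm\le\delta$. Then $\|J'DH_t\|\le\sqrt\delta\,\|\psi\|_\infty^2$.

By Lemma 2, $\langle\Psi,H_t\rangle\to0$ in probability for product functions $\Psi$, and hence for all $\Psi\in L^2$. As $JD$ is compact and $H_t$ is bounded, $\mathbb E\|JDH_t\|\to0$. Letting $T\to\infty$ and then $\delta\to0$ proves (i).

(ii) Apply Lemma 3 to the law under which the two states agree except for independent coordinates $b,b'$. It remains to show that the singular mass of the difference chain tends to $0$ when it starts from
$$
x=x'\sim\pi,\qquad \Delta_a=\Delta_u=0,\qquad \Delta_b\ \text{uniform}.
$$

We use the following recurrence principle. If a stationary Markov chain has, from almost every state, a positive probability of producing a given event in its next step, then that event occurs infinitely often almost surely. The conditional probabilities have infinite sum by Poincaré recurrence, so Lévy's conditional Borel–Cantelli lemma applies. In particular, the first copy accepts at infinitely many steps of each parity.

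Let $m_a$ and $m_b$ denote $m$ with $\Delta_a$, respectively $\Delta_b$, set to zero.

*First stage.* At odd steps the two copies move together. At even steps they have independent inputs $a,a'$ and a common $u$. A double rejection leaves a law that is a.c. with respect to the starting law. Otherwise (D1) or (D2) applies, and $\Delta_u$ becomes a nonzero multiple of $u$ by the last claim of Lemma 4. The resulting law is a.c. with respect to $m_a$. This happens after finitely many steps almost surely.

*Second stage.* From $m_a$, an odd step has independent $x,x',u,u'$ and a common input $a$. If the decisions differ, the new law is a.c. with respect to $m$ by (D3). A double rejection gives a law dominated by $m_b$, and the following even step carries $m_b$ to $m_a$. For HMC, a double acceptance gives an a.c. law by (D4). Any acceptance at an odd step therefore suffices, and the proof for HMC is complete.

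For RWMH, a double acceptance applies
$$
(x,x',v,u,u')\mapsto(x+\epsilon v,\ x'+\epsilon v,\ -v,\ u/r,\ u'/r').
$$
This is an involution of the double-acceptance set, and it preserves the joint law of these variables. Modify the chain so that both copies reject whenever their decisions at an odd step would differ. The modified two-step chain preserves $m_a$, and it agrees with the true chain until the first such disagreement.

A disagreement has positive probability whenever $\Delta_u\ne0$. To see this, note that $0<r(x,a)<1$ with positive probability, since $\pi$ is positive and integrable. The values of $u$ at which the first copy rejects then form a proper arc ending at $0$. For the second copy they form the empty set or an arc ending at $-\Delta_u$. These sets differ by positive measure. By the recurrence principle a disagreement occurs almost surely, and from then on the law is a.c. ∎

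*Proof of Theorem 4.* We use McLeish's theorem [15, Theorem 2.3] in the following form. If a martingale difference array satisfies $\mathbb E\max_tX_{T,t}^2\to0$ and $\sum_tX_{T,t}^2\to\sigma^2$ in probability, then $\sum_tX_{T,t}$ converges in law to $\mathcal N(0,\sigma^2)$.

Let $S,S'\sim\bar\pi$ be independent of each other and of the stream. Put $e_t=Rh_{t-1}$ and $d_t=h_t-e_t$. Both $d_t(S)$ and $d_t(S')$ are martingale differences for the filtration $\sigma(S,S',\theta_1,\dots,\theta_t)$.

*Remainder.* By Lemma 6(ii), $\mathbb E\|e_t\|^2\le\mathbb E\|\Pi_bh_{t-1}\|^2\to0$. Also
$$
\mathbb E\langle e_{t+1},e_{t+1+k}\rangle=\mathbb E\langle Rh_t,R^{k+1}h_t\rangle .
$$
Thus (5), (6) and dominated convergence give $T^{-1}\mathbb E\|\sum_{t\le T}e_t\|^2\to0$.

*Quadratic variation.* For bounded real mean-zero $\psi$, (2) and (5) give
$$
\mathbb E\Big\|\frac1T\sum_{t\le T}\psi_t\Big\|^2\le\frac{3\|\psi\|^2}T+\frac{2\|\psi\|}T\sum_{t\le T}\mathbb E\|\Pi\psi_t\|\longrightarrow0 .
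$$
Apply this to centered truncations of $h^2$. Each $h_t(S)$ has the law of $h(S)$, so the truncation error is uniform in $T$, and $T^{-1}\sum_th_t(S)^2\to\chi_0^2$ in $L^1$. By Lemma 6(i), $T^{-1}\sum_th_t(S)h_t(S')\to0$ in $L^2$. Since $\mathbb E\|e_t\|^2\to0$, both limits hold in $L^1$ with $d_t$ in place of $h_t$.

*Maximal increment.* For every $c>0$,
$$
\frac1T\mathbb E\max_{t\le T}d_t(S)^2\le\frac{2c}T+2\int(h^2-c)_+\,d\bar\pi+\frac2T\sum_{t\le T}\mathbb E\|e_t\|^2 ,
$$
so the left side tends to $0$.

Since $Z_T=T^{-1/2}\sum_{t\le T}(d_t+e_t)$, McLeish's theorem and the Cramér–Wold device show that $(Z_T(S),Z_T(S'))$ converges in law to two independent $\mathcal N(0,\chi_0^2)$ variables. For bounded continuous $\Gamma$, the mean of $\int\Gamma(Z_T)\,d\bar\pi$ therefore tends to $\mathbb E\,\Gamma(\chi_0N)$, and its variance tends to $0$.

By Theorem 3, $\mathbb EZ_T(S)^2\to\chi_0^2$, so the variables $Z_T(S)^2$ are uniformly integrable. This extends the $L^1(\mathbb P)$ convergence to continuous $\Gamma$ of quadratic growth. Taking $\Gamma(z)=|z|/2$ gives the TV limit.

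Finally, let $\Upsilon(z)=(1+z)\log(1+z)-z$ for $z\ge-1$. Then
$$
T\,\mathrm{KL}(\overrightarrow{q_T}\,\|\,\bar\pi)=\int T\,\Upsilon\big(Z_T/\sqrt T\big)\,d\bar\pi .
$$
We have $0\le\Upsilon(z)\le z^2$, and $T\,\Upsilon(z/\sqrt T)\to z^2/2$ locally uniformly. By uniform integrability, the right side differs from $\frac12\int Z_T^2\,d\bar\pi$ by a quantity tending to $0$ in $L^1(\mathbb P)$. Its limit is thus $\chi_0^2/2$. ∎
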